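\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\rkb}{\mathrm{rk}_{\B}}
\newcommand{\fr}{\mathrm{frk}_{\B}}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Planted clique conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Factorization of Noisy Binary Matrices: Recovery, Model Selection and Computational Limits when Free Rank Equals Boolean Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary matrix whose free rank equals its Boolean rank $R$ has a unique Boolean rank factorization. We study how accurately such an $N\times N$ matrix can be recovered after each entry is flipped independently with a fixed probability $p<1/2$. The features may have any sizes and any overlaps. We give a polynomial-time algorithm that, without knowing $R$, returns a Boolean factorization with $O(R\log^3N)$ features and $\Ot(\sqrt R\,N^{3/2})$ wrong entries. Assuming the planted clique conjecture, we show that for $R=N^\alpha$ with $0<\alpha<1$ no polynomial-time algorithm improves this error by a power of $N$. Exhaustive search makes only $O(RN)$ errors. Under the conjecture, the best fraction of errors in polynomial time is therefore the square root of the statistically optimal fraction, up to a factor $N^{o(1)}$. Without the free rank condition, a convex program gives an estimate, though not a factorization, with $O(RN^{3/2})$ errors.
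\end{abstract}

\section{Introduction}

A Boolean factorization writes a binary matrix as $X=W\land H$, where $W$ and $H$ are binary and sums are replaced by logical ``or''. Each column of $W$, together with the matching row of $H$, describes a latent feature. A feature occupies a rectangle of ones in $X$, and the rectangles may overlap. The smallest possible number $R$ of features is the Boolean rank. Real data are noisy, so both the factorization and its size must be inferred from a corrupted copy of $X$.

DeSantis, Skau, Truong and Alexandrov \cite{DSTA} proved that the rank factorization is unique when the \emph{free rank} of $X$ equals $R$, that is, when $X$ contains an $R\times R$ permutation submatrix. They also showed that one flipped bit can destroy uniqueness. This led them to seek a method that selects a rank and approximately recovers the decomposition from noisy data. They proposed the heuristic BMF$k$ and tested it on matrices of this class with randomly flipped entries.

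There are two obstacles to a guarantee in this model. The noise destroys the permutation submatrix. Also, the real rank of $X$ can be exponential in $R$, so the usual low-rank analysis of the singular value decomposition does not apply. Recovery guarantees are known for block models with disjoint clusters on one or both sides \cite{Neumann,Xu}, and approximation schemes are known for constant rank \cite{Ban,Fomin}. Overlapping features have been treated by greedy selection \cite{Asso}, description length \cite{MDL}, message passing \cite{RPG} and false discovery control \cite{Hess}. Lin and Xu \cite{LinXu} characterize identifiability of Boolean factor models from their distribution. To our knowledge, no earlier work bounds the recovery error of an efficient algorithm when the features overlap arbitrarily and $R$ is a power of $N$.

Here we find the best polynomial-time error for the uniqueness class of \cite{DSTA}, up to a factor $N^{o(1)}$ and assuming the planted clique conjecture. For square matrices and a fixed flip probability, the best fraction of wrong entries is $\sqrt{R/N}$. With unlimited computation it is $R/N$. The real, nonnegative and binary ranks have no such gap.

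In Section 2 we define the model. In Section 3 we compare the errors attainable for the different ranks, and give a convex estimator that needs no uniqueness. Sections 4 and 5 contain the main results. Theorem \ref{thm:main} gives an algorithm that runs in time $\Ot(N^3)$ and outputs $O(R\log^3N)$ features whose product has $\Ot(\sqrt R\,N^{3/2})$ errors. Its relative error tends to zero for ranks up to $N$ divided by a power of $\log N$. Theorem \ref{thm:lower} gives the matching conditional lower bound for $R=N^\alpha$, $0<\alpha<1$. Three auxiliary proofs are in the Appendix.

The guarantee of Theorem \ref{thm:main} concerns the product and the number of features. Individual features, and the exact value of $R$, cannot in general be determined from noisy data (Example \ref{ex:exact}). The logarithmic factors in the error are large, and we have not tried to reduce them.

\section{Definitions}

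Let $\B=\{0,1\}$ with the operations $(\lor,\land)$, and let $[N]=\{1,\dots,N\}$. We write $W\land H$ for the Boolean matrix product, $WH$ for the real product, and $\rkb(X)$ for the Boolean rank. The number of entries in which $X$ and $X'$ differ is $d(X,X')$.

\begin{definition}
The \emph{free rank} $\fr(X)$ is the largest order of a permutation submatrix of $X$. For $1\le R\le N$, let
\[
\F(N,R)=\{X\in\B^{N,N}:\ \fr(X)=\rkb(X)=R\}.
\]
\end{definition}

This form of the free rank is Proposition 7 of \cite{DSTA}. By Theorem 5 of that paper, $X\in\F(N,R)$ if and only if, after permuting rows and columns,
\begin{equation}\label{eq:form}
X=W\land H,\qquad W=\begin{pmatrix}I_R\\ W'\end{pmatrix},\qquad H=\begin{pmatrix}I_R&H'\end{pmatrix},
\end{equation}
and this rank factorization is unique up to the order of the features. The blocks $W'$ and $H'$ are arbitrary. If row $i$ of $W$ is the $r$th unit vector, we call $i$ an \emph{anchor row} of feature $r$. Row $i$ of $X$ is then row $r$ of $H$. \emph{Anchor columns} are defined in the same way. Every feature in \eqref{eq:form} has at least one anchor of each kind, in unknown positions.

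\begin{definition}
Fix $p\in(0,1/2)$ and put $g=1-2p$. A \emph{noisy observation} of $X$ is the matrix $Y$ obtained by flipping each entry of $X$ independently with probability $p$. The \emph{error} of an estimate $\hat X\in\B^{N,N}$ is $d(X,\hat X)$.
\end{definition}

Algorithms receive $Y$ and $p$; Corollary \ref{cor:p} treats unknown $p$. They may toss biased coins. Implied constants may depend on $p$, and $\Ot$ hides a fixed power of $\log N$.

\section{Error relations}

We first record what is possible with unlimited computation. The following standard bound is proved in the Appendix.

\begin{proposition}\label{prop:uniform}
Let $Y$ be a noisy observation of $X\in\B^{N,N}$. With probability $1-O(e^{-N})$, every $k\ge0$ and every $X'$ with $\rkb(X')\le k$ satisfy
\[
\bigl|d(Y,X')-d(Y,X)-g\,d(X,X')\bigr|\le\frac g2\,d(X,X')+\frac{4(k+1)N}{g}.
\]
\end{proposition}

Thus, if $\rkb(X)=R\ge1$, a closest matrix to $Y$ of Boolean rank at most $R$ has error $O(RN)$. This order is optimal on $\F(N,R)$ for $R\le N/2$. Indeed, take $W'=0$ and a uniformly random $H'$. Each entry of $H'$ is observed only once, so every estimator has expected error at least $pR(N-R)$.

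For the ranks defined by ordinary arithmetic, error $O(RN)$ is reached efficiently. Define $E$ entrywise by $(Y-p)/g=X+E$. Its entries are independent, centered and bounded by $1/g$. Hence, for an absolute constant $C$, its operator norm satisfies
\begin{equation}\label{eq:op}
\|E\|\le\theta:=C\sqrt N/g
\end{equation}
with probability $1-O(e^{-N})$ \cite[Theorem 4.4.5]{Vershynin}. Suppose $X$ has real rank at most $R$. The best rank $R$ approximation of $X+E$ then differs from $X$ by a matrix of rank at most $2R$ and norm at most $2\theta$. Rounding it gives error $O(RN)$. This also covers the nonnegative and binary ranks, which are at least the real rank. It does not cover the Boolean rank.

\begin{example}
Index rows and columns by the $k$-subsets of $[2k]$, and put a one at $(S,S')$ when $S\not\subseteq S'$. This is the complement of an identity matrix, so it has full real rank. It has a Boolean factorization with $2k$ features, one for each possible element of $S\setminus S'$. Appending anchors as in \eqref{eq:form} gives a matrix in $\F(N,R)$ with $R=O(\log N)$ and real rank at least $N-R$.
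\end{example}

The real product $WH$ does have low rank. It vanishes on the zeros of $X$ and is at least one elsewhere. This is enough for a first bound.

\begin{theorem}\label{thm:convex}
There is a polynomial-time estimator with the following property. Let $X=W\land H\ne0$ be any $N\times N$ Boolean product with $R\le N$ features, and let $\Delta\le R$ be the average entry of $WH$. With probability $1-O(e^{-N})$ the error is $O(\sqrt{R\Delta}\,N^{3/2})$, and hence $O(RN^{3/2})$.
\end{theorem}

\begin{proof}
Let $\|\cdot\|_*$ be the nuclear norm. Over $Z\in[0,N]^{N\times N}$, minimize to additive accuracy $1$ the convex function
\[
f(Z)=\sum_{i,j}(1-Z_{ij})_++2\sum_{i,j}\frac{1-p-Y_{ij}}{g}\,Z_{ij}+2\theta\|Z\|_*.
\]
Set $\hat X_{ij}=1$ where the resulting $Z$ has $Z_{ij}\ge1/2$.

The coefficients in the second sum are $1-X_{ij}-E_{ij}$. By \eqref{eq:op}, $|\langle E,Z\rangle|\le\theta\|Z\|_*$. If $X$ has $n_0$ zeros, it follows that
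\[
f(Z)\ge n_0+\sum_{X_{ij}=1}(1-Z_{ij})_++\sum_{X_{ij}=0}Z_{ij}\ge n_0+\tfrac12d(X,\hat X).
\]
On the other hand, $f(WH)\le n_0+4\theta\|WH\|_*$. The nuclear norm of a rectangle of ones is the square root of its area, and the areas of the $R$ features sum to $\Delta N^2$. So $\|WH\|_*\le N\sqrt{R\Delta}$, which gives the bound.
\end{proof}

This proof adapts max-margin matrix factorization \cite{Srebro} and the use of margins against random classification noise \cite{Bylander}. The program can be seen as a convex counterpart of the auxiliary problem of \cite{Truong}. It does not output features, and for large overlap its bound is trivial once $R\ge\sqrt N$. The next section removes both limitations on $\F(N,R)$. Table \ref{tab} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l||c|c|}
\hline
Assumption on $X$ & Unlimited time & Polynomial time\\
\hline\hline
real, nonnegative or binary rank $R$ & $O(RN)$ & $O(RN)$\\
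$\fr(X)=\rkb(X)=R$ & $O(RN)$ & $\Ot(\sqrt R\,N^{3/2})$\\
$\rkb(X)=R$ & $O(RN)$ & $O(RN^{3/2})$\\
\hline
\end{tabular}
\caption{Attainable errors. In the last two rows, the planted clique conjecture rules out error $\sqrt R\,N^{3/2-\varepsilon}$ in polynomial time for $R=N^\alpha$, $0<\alpha<1$.}
\label{tab}
\end{table}

\section{Boolean factorization and model selection under noise}

\begin{theorem}\label{thm:main}
There is a randomized algorithm that runs in time $\Ot(N^3)$, is not given $R$, and has the following property. Given a noisy observation of any $X\in\F(N,R)$, it outputs $\hat W\in\B^{N,\hat R}$ and $\hat H\in\B^{\hat R,N}$ such that, with probability $1-O(N^{-5})$,
\begin{enumerate}
\item $\hat R=O(R\log^3N)$;
\item $\hat W\land\hat H$ misses $\Ot(RN)$ ones of $X$;
\item $\hat W\land\hat H$ covers $\Ot(\sqrt R\,N^{3/2})$ zeros of $X$.
\end{enumerate}
In particular, its error is $\Ot(\sqrt R\,N^{3/2})$.
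\end{theorem}

The algorithm tries every row as a possible anchor and tests which other rows contain it. A test over all columns has noise of order $\sqrt N$, which could cost $N^{3/2}$ errors per feature. To do better, we test only on positions that are still uncovered. We also postpone the columns that contain unusually many such positions. Few of the postponed columns can belong to the feature, and removing them reduces the noise. Anchor rows then deal with the wide parts of each feature, and anchor columns deal with the tall parts.

\subsection{Independent copies and estimates}

The tests are adaptive, so they need fresh randomness. We obtain it by the cloning method of Brennan, Bresler and Huleihel \cite{BBH}. A proof of the form we use is in the Appendix.

\begin{proposition}\label{prop:clone}
Let $Q\ge1$. From a noisy observation of $X$ one can generate, in time $N^2Q^{O(1)}$, a list of $Q$ real matrices whose $QN^2$ entries are independent. Each of these \emph{copies} $V$ satisfies $\mathbb E V_{ij}=X_{ij}$ and $|V_{ij}|,\,|1-V_{ij}|\le Q/g$.
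\end{proposition}

By adding zero rows and columns with simulated noise, we may assume $N=2^L$. Put
\[
Q=48L^4,\qquad \lambda=4(Q/g)^2\sqrt L,\qquad \kappa=6L^2,\qquad \mu=2^{15}\kappa\lambda^2=O(L^{19}).
\]

The algorithm outputs rectangles one at a time, and each becomes a feature of $\hat W\land\hat H$. Let $U$ be the set of positions not yet covered by these rectangles. Initially $U=[N]^2$. For a set $A$ of rows and a set $B$ of columns, define
\[
u(A,B)=|U\cap(A\times B)|,\qquad z(A,B)=|\{(i,j)\in U\cap(A\times B):X_{ij}=0\}|.
\]
Both refer to the current $U$, so they can only decrease. We omit braces around singletons. Let $y_v=\{j:X_{vj}=1\}$ be the unknown support of row $v$. With copies $V$ and $V'$, we use three unbiased estimates:
\begin{align*}
z(i,B\cap y_v)&\quad\text{by}\quad\sum_{j\in B:\,(i,j)\in U}V_{vj}(1-V'_{ij}),\\
z(A,j)&\quad\text{by}\quad\sum_{i\in A:\,(i,j)\in U}(1-V_{ij}),\\
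u(i,B\cap y_v)&\quad\text{by}\quad\sum_{j\in B:\,(i,j)\in U}V_{vj}.
\end{align*}

An estimate with $h$ terms is \emph{accurate} if it is within $\lambda\sqrt h$ of its target. Suppose it is computed from copies that were not used in choosing its range. Conditionally on the earlier copies, its terms are independent and bounded by $(Q/g)^2$ in absolute value. By Hoeffding's inequality, it is inaccurate with probability at most $2e^{-8L}\le2N^{-8}$.

\subsection{The algorithm}

The algorithm has $L$ \emph{phases}, with tolerances $\tau=2^{-L},2^{-L+1},\dots,1/2$ in this order. In the phase with tolerance $\tau$, put
\[
m=\mu N/\tau^2.
\]
A phase consists of one \emph{sweep} as described below, followed by one sweep with rows and columns exchanged. The set $U$ is shared by all sweeps.

\paragraph{Sweep.} For every row $v$, the sweep maintains a set $B_v$ of columns and sets $A_v\subseteq S_v$ of rows. Start with $B_v^0=[N]$. For each \emph{level} $\ell=0,\dots,L$, do the following.
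\begin{itemize}
\item Put $b=N/2^\ell$. Set $B_v=B_v^\ell$ and $S_v=[N]$ for all $v$.
\item For $t=N,N/2,N/4,\dots$, as long as $tb\ge m$, run a \emph{stage}. In a stage, set $A_v=S_v$ for all $v$, perform $3L$ rounds, and then \emph{discard} from each $S_v$ the rows still in $A_v$.
\item Set $B_v^{\ell+1}=B_v^\ell\setminus B_v$ for all $v$. These are the postponed columns.
\end{itemize}

\paragraph{Round.} A row $v$ takes part if $|A_v|\,t\ge64m$ at the start of the round. We drop the subscript $v$ from the sets and let $a$ be the initial size of $A$. Each step is completed for all participating $v$ before the next step begins. Steps 2, 3 and 5 use two, one and one new copies respectively, shared by all $v$.
\begin{enumerate}
\item Delete from $B$ every column $j$ with $u(A,j)>\kappa at/b$. Then let
\[
A'=\{i\in A:\ u(i,B)\le2\kappa Nt/b\}.
\]
\item For each $i\in A'$, estimate $z(i,B\cap y_v)$. If the estimate exceeds $\tau t/128$, delete $i$ from $A'$, $A$ and $S$.
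\item For each $j\in B$, let $c_j$ be the estimate of $z(A',j)$ plus $\lambda\sqrt{u(A',j)}$.
\item Treat the participating $v$ one after another. Using the current $U$, let
\[
J=\{j\in B:\ c_j\le\tau\,u(A',j)\}.
\]
If $u(A',J)\ge m$, output the rectangle $A'\times J$ and remove it from $U$.
\item For each $i\in A'$, estimate $u(i,B\cap y_v)$. If the estimate is at most $3t/8$, delete $i$ from $A$, but keep it in $S$.
\end{enumerate}

Since $m\ge2N$, each level has at most $L$ stages. There are at most $6L^3(L+1)\le12L^4$ rounds in all, so $Q$ copies suffice. A round takes $O(N^3)$ arithmetic operations and makes at most $3N^2$ estimates. Hence the running time is $\Ot(N^3)$, and all estimates are accurate with probability $1-O(N^{-5})$. We assume their accuracy throughout the next subsection.

\subsection{Analysis of the algorithm}

We begin with one round.

\begin{proposition}\label{prop:round}
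Suppose that $v$ takes part in a round, and that initially $u(i,B\cap y_v)\le t$ for every $i\in A$. Then:
\begin{enumerate}
\item[(a)] at most $b/\kappa$ columns of $y_v$ are deleted from $B$;
\item[(b)] no row $i$ with $y_i\supseteq y_v$ is deleted in Step 2;
\item[(c)] every row $i$ deleted in Step 5 has $u(i,B\cap y_v)\le t/2$;
\item[(d)] at most $3a/4$ rows remain in $A$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $u(A,B\cap y_v)\le at$, and each column deleted in Step 1 has $u(A,j)>\kappa at/b$. This gives (a). After the deletion, $u(A,B)\le N\kappa at/b$, so $|A\setminus A'|\le a/2$. Step 2 does not change $A\setminus A'$.

The condition $tb\ge m$ gives $N/b\le t\tau^2/\mu$. Hence the estimates in Steps 2 and 5 have error at most
\[
\lambda\sqrt{2\kappa Nt/b}\le\tau t\sqrt{2\kappa\lambda^2/\mu}=\tau t/128.
\]
This proves (c). It also proves (b), since $z(i,B\cap y_v)=0$ when $y_i\supseteq y_v$. Moreover, each row left in $A'$ after Step 2 has $z(i,B\cap y_v)\le\tau t/64$.

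At Step 3, accuracy gives
\begin{equation}\label{eq:cj}
z(A',j)\le c_j\le z(A',j)+2\lambda\sqrt{u(A',j)}.
\end{equation}
Sum over $j\in B\cap y_v$ and apply the Cauchy--Schwarz inequality. Since $v$ takes part, $N=m\tau^2/\mu\le at\tau^2/(64\mu)$. Therefore
\[
\sum_{j\in B\cap y_v}c_j\le\frac{\tau at}{64}+2\lambda\sqrt{Nat}
\le\frac{\tau at}{64}+\frac{\lambda\,\tau at}{4\sqrt\mu}\le\frac{\tau at}{32}.
\]
After $v$ has been treated in Step 4, we have $u(A',J)<m$, whether or not a rectangle was output. Every $j\in B\setminus J$ has $u(A',j)<c_j/\tau$, and all $c_j$ are nonnegative. Thus
\[
u(A',B\cap y_v)\le m+at/32\le at/16.
\]
So at most $a/4$ rows of $A'$ have $u(i,B\cap y_v)>t/4$. Step 5 deletes all other rows of $A'$ from $A$. At most $a/2+a/4$ rows remain, which is (d).
\end{proof}

Next we describe the effect of a sweep. It divides each row support into parts, and bounds the number of uncovered positions in each part.

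\begin{proposition}\label{prop:sweep}
After a sweep over rows, for every row $v$ there are a partition $y_v=y^0\cup\dots\cup y^L$ and a set $D_v$ of at most $64L(L+1)m$ positions such that, for every $\ell$:
\begin{enumerate}
\item[(a)] $|y^\ell|\le N/2^\ell$;
\item[(b)] if $y_i\supseteq y_v$, then $\{i\}\times y^\ell$ contains at most $2^\ell m/N$ positions of $U\setminus D_v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a level $\ell$. We claim that throughout the stage with parameter $t$,
\begin{equation}\label{eq:inv}
u(i,B_v\cap y_v)\le t\qquad\text{for all }i\in S_v.
\end{equation}
This is trivial for $t=N$. Once true, it stays true during the stage, because $U$, $B_v$ and $S_v$ only shrink. A row that is still in $S_v$ after the stage was deleted from $A_v$ in some Step 5. By Proposition \ref{prop:round}(c), it satisfies \eqref{eq:inv} with $t/2$ in place of $t$. The claim follows by induction.

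Let $y^\ell$ be the value of $B_v\cap y_v$ at the end of the level. The level has at most $3L^2$ rounds, so Proposition \ref{prop:round}(a) gives
\[
|B_v^{\ell+1}\cap y_v|\le3L^2b/\kappa=N/2^{\ell+1}.
\]
This proves (a). It also shows that $B_v^{L+1}\cap y_v$ is empty, so the sets $y^\ell$ partition $y_v$.

Since $(3/4)^{3L}N<1$, Proposition \ref{prop:round}(d) shows that $|A_v|t<64m$ at the end of every stage. By \eqref{eq:inv}, the rows discarded at that time contain fewer than $64m$ uncovered positions in the columns $y^\ell$. Let $D_v$ consist of these positions, over all levels and stages.

Finally, let $y_i\supseteq y_v$. By Proposition \ref{prop:round}(b), row $i$ is either discarded during level $\ell$ or is still in $S_v$ at its end. In the first case, its uncovered positions in $y^\ell$ lie in $D_v$. In the second case, it satisfies \eqref{eq:inv} for the first value of $t$ with $tb<m$. Then $u(i,y^\ell)<m/b=2^\ell m/N$.
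\end{proof}

So far $X$ could be any binary matrix. The free rank condition enters only in the next result.

\begin{proposition}\label{prop:phase}
Let $X\in\F(N,R)$. After a phase, $U$ contains at most $129(L+1)^2Rm$ ones of $X$.
\end{proposition}

\begin{proof}
Let $x\times y$ be the rectangle of a feature in \eqref{eq:form}. Its anchor row has support $y$, and the support of every row in $x$ contains $y$. Its anchor column has support $x$, and the support of every column in $y$ contains $x$. Apply Proposition \ref{prop:sweep} to the anchor row in the first sweep, and to the anchor column in the second. We obtain partitions $y=\bigcup_\ell y^\ell$ and $x=\bigcup_kx^k$, and at most $128L(L+1)m$ exceptional positions.

Consider the other uncovered positions of $x^k\times y^\ell$. Counting by rows, there are at most
\[
\frac N{2^k}\cdot\frac{2^\ell m}{N}=2^{\ell-k}m.
\]
Counting by columns, there are at most $2^{k-\ell}m$. One of these bounds is at most $m$. Summing over $k$ and $\ell$ gives $u(x,y)\le129(L+1)^2m$. The $R$ features cover all ones of $X$, so the result follows.
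\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The last phase has $m=4\mu N$. By Proposition \ref{prop:phase}, it leaves $O(L^2\mu RN)$ ones uncovered. This proves (2).

Let $w$ be the number of uncovered ones at the start of the phase with tolerance $\tau$. The preceding phase had parameter $4m$, so
\[
w\le516(L+1)^2Rm.
\]
This also holds in the first phase, where $m\ge N^3$.

Each rectangle output in the phase removes $u(A',J)\ge m$ positions from $U$. By \eqref{eq:cj} and the definition of $J$, the number of zeros among them is at most
\[
\sum_{j\in J}c_j\le\tau\,u(A',J).
\]
Since $\tau\le1/2$, at least half of the removed positions are ones. The phase therefore removes at most $2w$ positions. It outputs at most $2w/m=O(L^2R)$ rectangles, and summing over the $L$ phases gives (1).

Since $w\le N^2$, the number of zeros newly covered in the phase is at most
\[
2\tau w\le2\tau N\sqrt w\le2N\sqrt{516(L+1)^2R\mu N}.
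\]
Summing over the phases gives $O(L^2\sqrt{\mu R}\,N^{3/2})$, which proves (3).
\end{proof}

The closest algorithmic ideas come from three sources. Asso \cite{Asso} builds candidate features from approximate containments and selects among them greedily. Arora, Ge, Kannan and Moitra \cite{AGKM} use anchors to compute separable nonnegative factorizations; their argument relies on the data being linear in the anchors. Cohen-Addad et al.\ \cite{Advice} use a noisy copy of an optimal cut to estimate degrees into its two sides, much as we use a noisy anchor. The postponement of columns and the two-sided count in Proposition \ref{prop:phase} are what give the factor $\sqrt R$ here.

\subsection{Unknown noise level and exact selection}

The flip probability can also be selected from the data.

\begin{corollary}\label{cor:p}
Suppose only that $0<p\le p_0$ for a known constant $p_0<1/2$. For $X\in\F(N,R)$, one can find in polynomial time, with probability $1-O(N^{-2})$, a Boolean factorization with $O(R\log^3N)$ features and error $\Ot(\sqrt R\,N^{3/2})$. The constants depend on $p_0$.
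\end{corollary}

\begin{proof}
The proof above bounds the error by $\Phi(R)$, where $\Phi(k)=C\sqrt k\,N^{3/2}\log^{21}N$ and $C$ depends only on $p_0$. Run the algorithm with each rate $p'=jp_0/N^4$, $1\le j\le N^4$. For one of them, the law of $Y$ is within $N^{-2}$ in total variation of its law at rate $p'$. With probability $1-O(N^{-2})$, that run has $\hat R=O(R\log^3N)$ features and error at most $\Phi(R)$.

Among all runs, choose the product $X'$, with $k$ features, that minimizes
\[
d(Y,X')+\frac{4(k+1)N}{1-2p_0}+\Phi(k).
\]
Comparing it with the good run by means of Proposition \ref{prop:uniform} gives
\[
\frac g2d(X,X')+\Phi(k)\le\frac{3g}2\Phi(R)+\frac{8(\hat R+1)N}{1-2p_0}+\Phi(\hat R)=O\bigl(\Phi(R\log^3N)\bigr).
\]
This bounds both $d(X,X')$ and $k$.
\end{proof}

The exact rank cannot be selected without a further assumption.

\begin{example}\label{ex:exact}
Let $X\in\F(N-1,R)$. Then $\mathrm{diag}(X,0)\in\F(N,R)$ and $\mathrm{diag}(X,1)\in\F(N,R+1)$. These matrices differ in one entry. Every rule for selecting the rank therefore fails on one of them with probability at least $p$.
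\end{example}

When anchors are plentiful, exact selection is elementary.

\begin{proposition}\label{prop:exact}
There is a constant $C=C(p)$ with the following property. If every feature of $X\in\F(N,R)$ has at least $\beta=C\sqrt{N\log N}$ anchor rows and at least $\beta$ anchor columns, then $R$, $W$ and $H$ can be recovered exactly, up to the order of the features, in polynomial time with probability $1-O(N^{-2})$.
\end{proposition}

\begin{proof}
Use Proposition \ref{prop:clone} with $Q=2$. By Hoeffding's inequality, the sums $\sum_jV_{vj}$ and $\sum_jV_{vj}(1-V'_{ij})$ estimate $|y_v|$ and $|y_v\setminus y_i|$ to within $\beta/3$, for all $v$ and $i$. The second quantity is zero if row $v$ of $W$ is dominated by row $i$ of $W$. Otherwise it is at least $\beta$, because of the anchor columns. The first quantity detects the zero rows of $W$ in the same way. We thus learn the domination order on the nonzero rows of $W$. Its minimal elements are the $R$ unit vectors, and comparison with them determines $W$. Each row of $H$ is then found by a majority vote in $Y$ over the corresponding anchor rows.
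\end{proof}

\section{Optimality of the error in polynomial time}

Let $G(\nu,q)$ be the random graph on $\nu$ vertices with edge probability $q$. Let $G(\nu,q,k)$ be the same graph with a clique added on $k$ uniformly random vertices. We use the following conjecture for a constant density $q\in(0,1)$, in the form of \cite[Conjecture 3.1]{BBH}.

\begin{conjecture}
If $\limsup_\nu\log k_\nu/\log\nu<1/2$, then for every randomized polynomial-time test between $G(\nu,q)$ and $G(\nu,q,k_\nu)$, the sum of the two error probabilities has limit inferior at least $1$.
\end{conjecture}

\begin{theorem}\label{thm:lower}
Fix $p\in(0,1/2)$, $\alpha\in(0,1)$ and $\varepsilon>0$, and let $R=\lfloor N^\alpha\rfloor$. Assume the planted clique conjecture at some density $q\le p/(1-p)$. Then no randomized polynomial-time algorithm has error at most $\sqrt R\,N^{3/2-\varepsilon}$ with probability at least $1/2$ for all large $N$ and all $X\in\F(N,R)$.
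\end{theorem}

The algorithm here may know $R$ and may output a matrix of any rank. For $p\ge1/3$, the usual density $q=1/2$ suffices.

We build $X$ from independent blocks of order $n$. Each block hides nearly $n^{3/2}$ zeros using few features. Induced matchings then allow nearly $R^2$ blocks to share $R$ features. A matching in a graph is \emph{induced} if the graph has no other edges between its vertices. The next proposition uses the sphere construction of Behrend \cite{Behrend}, in the manner of Ruzsa and Szemer\'edi \cite{RS} and of Alon, Moitra and Sudakov \cite{AMS}. Its proof is in the Appendix.

\begin{proposition}\label{prop:rs}
Let $h$ and $c$ be positive integers and let $T=h^c$. There is a bipartite graph $\Gamma$ with $T$ vertices on each side and at least $T^2/(ch^2)$ edges, whose edges are partitioned into at most $2^cT$ induced matchings. For fixed $c$, it can be constructed in time polynomial in $T$.
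\end{proposition}

\subsection{A random matrix with a unique factorization}

Fix an integer $c>\max(2/\alpha,3/\varepsilon)$, so that $c\ge3$. In this section constants may depend on $c$. Take $\Gamma$ from Proposition \ref{prop:rs} with $h=\lfloor N^{(\alpha-2/c)/c}\rfloor$. Then $T=\Theta(N^{\alpha-2/c})$. We identify $\Gamma$ with its edge set. Put
\[
n=\Bigl\lfloor\frac N{2T}\Bigr\rfloor,\qquad K=\lceil n^{1/2+1/c}\rceil,\qquad M=\lceil c(K+2)^{1/c}\rceil.
\]
Since $\binom Mc\ge K+2$, we can fix distinct $c$-subsets $C_\gamma\subseteq[M]$, indexed by the \emph{labels} $\gamma\in[K]\cup\{\bullet,\circ\}$.

Replace each left vertex $s$ of $\Gamma$ by a group of $n$ rows, and each right vertex $t$ by a group of $n$ columns. For every edge $e=(s,t)$, give each row of group $s$ an \emph{$e$-label}. This label is $\bullet$ with probability $1/2$, and is otherwise uniform in $[K]$. Give each column of group $t$ an $e$-label in the same way, with $\circ$ in place of $\bullet$. All labels are independent. Define two kinds of features.
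\begin{itemize}
\item For each matching $\mathcal M$ of the partition and each $l\in[M]$, there is a feature $(\mathcal M,l)$. For every $e=(s,t)\in\mathcal M$, it includes the rows of group $s$ whose $e$-label $\gamma$ has $l\in C_\gamma$, and the columns of group $t$ whose $e$-label $\gamma$ has $l\notin C_\gamma$.
\item For each left vertex $s$, there is a feature consisting of the rows of group $s$ and the columns of all groups $t$ with $(s,t)\notin\Gamma$.
\end{itemize}
There are at most $2^cTM+T=O(N^{\alpha-1/c})$ features. For large $N$, add empty features to reach $R$, and append one anchor row and one anchor column for each feature. Since $Tn+R\le N$, we can pad with zeros to order $N$. The result $X$ has the form \eqref{eq:form}, so $X\in\F(N,R)$.

If $(s,t)\notin\Gamma$, the block $(s,t)$ of $X$ consists of ones. Now let $e=(s,t)$ be an edge, lying in the matching $\mathcal M$. Because the matchings are induced, no other matching meets both $s$ and $t$. Hence only the features $(\mathcal M,l)$ meet the block. For a row $i$ and a column $j$ of the block, with $e$-labels $\gamma$ and $\gamma'$, we get
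\begin{equation}\label{eq:block}
X_{ij}=0\iff C_\gamma\subseteq C_{\gamma'}\iff\gamma=\gamma'.
\end{equation}

So each pair $(e,\gamma)\in\Gamma\times[K]$ determines a rectangle of zeros. Put $\rho=n/(2K)$, which is at least a fixed power of $N$. By the Chernoff bound, with probability $1-o(1)$ all these rectangles have $(1+o(1))\rho$ rows and $(1+o(1))\rho$ columns. Their total area is then asymptotic to
\begin{equation}\label{eq:area}
|\Gamma|K\rho^2=\Omega\bigl(T^{2-2/c}\,n^{3/2-1/c}\bigr)=\Omega\bigl(\sqrt R\,N^{3/2-3/c}\bigr).
\end{equation}

\subsection{The reduction}

We place a planted clique in one of the zero rectangles. The noisy anchors carry information about the labels, so the reduction has to generate them without knowing the clique.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose an algorithm with the stated error exists. Let $Y$ be a noisy observation of the random matrix $X$ above, and let $\hat X$ be the output. Independently, choose $e=(s,t)\in\Gamma$ and $\gamma\in[K]$ uniformly. Let $\mathcal M$ be the matching containing $e$. From now on, labels are $e$-labels.

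\emph{The output locates the chosen rectangle.} By \eqref{eq:area} and $3/c<\varepsilon$, the error is $o(|\Gamma|K\rho^2)$ with probability at least $1/2$. Consider the positions of block $e$ that lie in rows labelled $\gamma$. These sets of positions are disjoint for distinct pairs $(e,\gamma)$. By Markov's inequality, with probability at least $1/2-o(1)$ the chosen set contains $o(\rho^2)$ errors. One of its rows then has $o(\rho)$ errors in the block. By \eqref{eq:block}, the following event therefore has probability at least $1/2-o(1)$:
\begin{quote}
$(*)$ Group $t$ has $(1+o(1))\rho$ columns labelled $\gamma$. For some row $i$ of group $s$, the set of columns $j$ of group $t$ with $\hat X_{ij}=0$ differs from this set in $o(\rho)$ elements.
\end{quote}

\emph{Generating the anchors.} The \emph{signature} of a row of group $s$ consists of its $M$ entries of $Y$ in the anchor columns of the features $(\mathcal M,l)$. Let $P_\gamma$ and $P_\bullet$ be its laws under the labels $\gamma$ and $\bullet$. The sets $C_\gamma$ and $C_\bullet$ differ in at most $2c$ elements. Hence $P_\bullet\ge\omega P_\gamma$ pointwise, where $\omega=(p/(1-p))^{2c}$. Write
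\[
P_\bullet=\omega P_\gamma+(1-\omega)P'
\]
with $P'$ a probability law, and draw the signatures of rows labelled $\bullet$ from this mixture.

Call a row of group $s$ \emph{hidden} if it has label $\gamma$, or if it has label $\bullet$ and its signature came from the first component. Every hidden row has signature law $P_\gamma$, whatever its label. Given the set of hidden rows and their signatures, their labels are independent, and each is $\gamma$ with probability
\[
\pi=\frac{1/(2K)}{1/(2K)+\omega/2}=\frac1{1+\omega K}.
\]
Define hidden columns of group $t$ in the same way, using $\circ$ and the anchor rows.

The labels affect only the signatures and block $e$. If an entry of block $e$ has a row or a column that is not hidden, then by \eqref{eq:block} its value does not depend on the hidden labels. Thus we can sample the hidden sets, and all of $Y$ outside their intersection, without choosing the hidden labels. In that intersection, the entries of $Y$ are independent given the labels. Such an entry is zero with probability $1-p$ if both labels are $\gamma$, and with probability $p$ otherwise.

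\emph{Inserting the graph.} Put $\nu=\lceil n\ln n\rceil$ and $k=\lfloor\pi\nu\rfloor$. Then $k\le\nu^{1/2-1/c+o(1)}$. Given a graph $G$ on $\nu$ vertices, sample everything except the hidden labels and the intersection. Assign distinct vertices of $G$ to the at most $2n$ hidden rows and columns. For a hidden row $i$ and a hidden column $j$, independently set $Y_{ij}=0$ with probability
\[
1-p\quad\text{if their vertices are adjacent},\qquad\frac{p-q(1-p)}{1-q}\quad\text{otherwise}.
\]
The second number lies in $[0,1]$ because $q\le p/(1-p)$. A pair that is adjacent with probability $q$ gives a zero with probability $p$.

Suppose $G\sim G(\nu,q,k)$. Give the label $\gamma$ to exactly those hidden rows and columns whose vertices lie in the clique. The only difference from the earlier experiment is now the law of these labels. They come from at most $2n$ draws without replacement from $\nu$ vertices, of which $k$ are marked. This law is within $O(n/\nu)$ in total variation of independent draws with success probability $k/\nu$ \cite[Theorem 4]{DF}. Replacing $k/\nu$ by $\pi$ costs at most another $2n/\nu$. Both terms tend to zero, so $(*)$ still holds with probability at least $1/2-o(1)$.

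\emph{The test.} Run the algorithm on $Y$. For each row $i$ of group $s$, take the vertices assigned to the hidden columns $j$ with $\hat X_{ij}=0$. Declare that a clique was planted if one of these vertex sets has size at least $\ln^2\nu$ and edge density at least $(1+q)/2$ in $G$.

Under $(*)$, one of the sets has $(1+o(1))\rho$ vertices, of which all but $o(\rho)$ lie in the clique. The test then accepts. In $G(\nu,q)$, the probability that any vertex set passes is at most
\[
\sum_{r\ge\ln^2\nu}\nu^re^{-\Omega(r^2)}=o(1).
\]
Finally, $N\le(3\nu)^{1/(1-\alpha)}$, so the test runs in time polynomial in $\nu$. It can try every $N$ that leads to the given $\nu$, since the last bound covers all vertex sets at once. For infinitely many $\nu$, the sum of its error probabilities is at most $1/2+o(1)$. This contradicts the conjecture.
\end{proof}

\begin{corollary}
Assume the planted clique conjecture at density $p/(1-p)$, and let $R=\lfloor N^\alpha\rfloor$ with $0<\alpha<1$. The infimum of the exponents $\xi$ for which error $N^\xi$ is attainable on $\F(N,R)$ in polynomial time is $(3+\alpha)/2$. With unlimited time, error $O(N^{1+\alpha})$ is attainable.
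\end{corollary}

The closest lower bound we know is due to Luo and Gao \cite{LuoGao}. They show that low-degree polynomial estimators for block models with $k$ communities have mean squared error at least $\min(k/N,1/k)$, up to logarithmic factors. At $k=\sqrt N$ this corresponds to the exponent $3/2$ of a single block in our construction. Theorem \ref{thm:lower} finds the dependence on the Boolean rank, holds in the presence of anchors, and applies under the conjecture to all polynomial-time algorithms.

The lower bound also applies to the larger class of all matrices of Boolean rank $R$. Taking $\alpha$ small shows that, under the conjecture, the bound of Theorem \ref{thm:convex} cannot be replaced by $R^CN^{3/2-\varepsilon}$ for any constants $C$ and $\varepsilon>0$. For that class, the correct power of $R$ lies between $1/2$ and $1$, and we leave it open.

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:uniform}}

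Fix $X'$ with $d(X,X')=h>0$. The difference $d(Y,X')-d(Y,X)$ is a sum of $h$ independent signs, each with mean $g$. By Hoeffding's inequality, it deviates from $gh$ by more than $gh/2+x$ with probability at most
\[
2\exp\Bigl(-\frac{(gh/2+x)^2}{2h}\Bigr)\le2e^{-gx}.
\]
There are at most $4^{kN}$ matrices of Boolean rank at most $k$. Take $x=4(k+1)N/g$, and sum over these matrices and over $k\ge0$. \qed

\subsection{Proof of Proposition \ref{prop:clone}}

Let $\eta=g/Q$. Let $P_+$ and $P_-$ be the laws of $Q$ independent signs with mean $\eta$ and $-\eta$ respectively. By convexity, $Q\,\mathrm{artanh}(g/Q)\le\mathrm{artanh}(g)$. Hence both $P_+/P_-$ and $P_-/P_+$ are at most
\[
\Bigl(\frac{1+\eta}{1-\eta}\Bigr)^Q\le\frac{1+g}{1-g}=\frac{1-p}{p}.
\]
It follows that
\[
\Pi_1=\frac{(1-p)P_+-pP_-}{g},\qquad\Pi_0=\frac{(1-p)P_--pP_+}{g}
\]
are probability laws. They depend only on the number of positive signs, so they can be sampled in time $Q^{O(1)}$.

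For each position independently, draw a vector of signs from $\Pi_{Y_{ij}}$. We have $(1-p)\Pi_1+p\Pi_0=P_+$ and $p\Pi_1+(1-p)\Pi_0=P_-$. So the signs are independent, with mean $\eta(2X_{ij}-1)$. Replace each sign $\sigma$ by $(1+\sigma/\eta)/2$, and use the $Q$ resulting numbers as the $(i,j)$ entries of the $Q$ copies. Each has mean $X_{ij}$ and satisfies the stated bounds. \qed

\subsection{Proof of Proposition \ref{prop:rs}}

Let both sides be $[h]^c$. The squared distance $\|s-t\|^2$ takes at most $ch^2$ values. Let $D$ be its most frequent value, and join $s$ to $t$ when $\|s-t\|^2=D$. This gives at least $T^2/(ch^2)$ edges. Group the edges by $s+t$. There are at most $(2h)^c$ groups, and each is a matching.

Two edges of one group have a common midpoint $o$. Write them as $(o+x,o-x)$ and $(o+x',o-x')$, where $\|x\|^2=\|x'\|^2=D/4$. Then
\[
\|(o+x)-(o-x')\|^2=D-\|x-x'\|^2.
\]
So the left end of one edge is joined to the right end of the other only when the two edges coincide. Each matching is therefore induced. \qed

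\end{document}
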